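\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\re}{Re}

\title{Phase Retrieval with Semi-algebraic Priors:\\ Two Structured Layers Suffice}
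\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The power spectrum determines a signal only in the presence of a prior. Bendory, Dym, Edidin and Suresh showed that any semi-algebraic set of dimension $M$ in $\R^N$ will serve, once it has been moved by a generic dense matrix: generic signals are determined up to a sign if $N\geq 2M$, and all signals if $N\geq 4M$. We prove that the dense matrix can be replaced, with no loss in either bound, by a convolution followed by a mask, or by two masks separated by a fixed explicit matrix. These transformations have $O(N)$ parameters instead of $N^2$ and are applied in $O(N\log N)$ operations. The dimension bounds are sharp, the number of parameters is optimal up to a constant factor, and neither layer can be omitted. The main step is a bound on the dimension of the set of masks under which two given signals have the same power spectrum. We also replace generic rotations by an explicit family with fewer than $4N$ parameters, again with no loss. As applications, we treat networks with arbitrary locally Lipschitz activations, and show that a single mask suffices for band-limited signals and for signals that are sparse in certain explicit bases.
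\end{abstract}

\section{Introduction}

The \emph{phase retrieval problem} asks for a signal $x\in\R^N$ given its power spectrum, the squared moduli of its discrete Fourier coefficients. These data consist of about $N/2$ numbers, so they have to be supplemented. One possibility is to record several power spectra, each through a different mask; a logarithmic or polylogarithmic number of such coded diffraction patterns is known to suffice~\cite{BCM,CLS}. For oversampled images in two or more dimensions, one or two random masks give uniqueness under suitable hypotheses~\cite{Fannjiang}. The other possibility is to keep a single power spectrum and assume that $x$ belongs to a known low-dimensional set $\M$, such as a subspace, a set of sparse vectors, or the range of a generative network.

Bendory, Dym, Edidin and Suresh~\cite{BDES} treated all semi-algebraic priors at once. Let $\M$ have dimension $M$ and let $A\in\GL(N)$ be generic. They proved that the power spectrum determines, up to a sign, a generic vector of $A\cdot\M$ when $N\geq 2M$, and every vector of $A\cdot \M$ when $N\geq 4M$. For generic $A\in\SO(N)$, their bounds are $N\geq 2M+2$ and $N\geq 4M+2$. The sparse case had been studied in~\cite{ES}. Later work covers arbitrary representations of compact Lie groups~\cite{transversality} and addresses stability~\cite{stability}. The uniqueness theorems in these papers all move the prior by a generic element of the full linear, affine or orthogonal group. Such a matrix takes order $N^2$ numbers to store and order $N^2$ operations to apply.

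Masks and convolutions are much cheaper. They are basic elements of optical systems, and have also been used to replace dense layers in neural networks~\cite{ACDC}. For complex signals, Hu, Tachella, Unser and Dong~\cite{HTUD} observed numerically that two masked Fourier transforms in series perform as well in phase retrieval as a dense random matrix, whereas one does not. Recent experiments indicate that one mask can be enough for image priors~\cite{singleshot}.

In this paper, we show that the main theorem of~\cite{BDES} holds, for every semi-algebraic prior and with exactly the same dimension bounds, when $A$ consists of only two structured layers (Theorem~\ref{thm.main}). Theorem~\ref{thm.rotation} gives a structured version of their result on rotations. The dimension bounds themselves cannot be lowered (Proposition~\ref{prop.optimal}); what we improve is the hypothesis on $A$.

\subsection{Preliminaries and notation}

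Throughout, $N\geq 2$, signals are indexed by $\Z_N=\{0,\ldots,N-1\}$, and $e_0,\ldots,e_{N-1}$ is the standard basis. We write $\omega^t=e^{2\pi i t/N}$ and $\hat f[k]=\sum_n f[n]\omega^{-nk}$. The power spectrum of $f\in\R^N$ is
\[
P(f)=\big(|\hat f[k]|^2\big)_{k=0}^{R-1},\qquad R=\lfloor N/2\rfloor+1 .
\]
The entrywise product is denoted by $fg$ and the cyclic convolution by $f*g$. We write $x\sim y$ if $x=\pm y$. Given a prior $\M\subset\R^N$, we say that a matrix $A$ \emph{recovers} $x\in\M$ if
\[
y\in\M \text{ and } P(Ay)=P(Ax)\quad\Longrightarrow\quad y\sim x .
\]
For invertible $A$, this means that $Ax$ is determined within $A\cdot\M$, up to a sign, by its power spectrum.

A property holds for a \emph{generic} point of a semi-algebraic set if it fails only within a semi-algebraic subset of smaller dimension. The empty set has dimension $-\infty$, and $\HH^K$ is the $K$-dimensional Hausdorff measure. The facts about dimension that we use are listed in Appendix~\ref{app.algebraic}.

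A \emph{mask} is a real diagonal matrix. We call a real or complex $N\times N$ matrix $U$ \emph{admissible} if its minors of all sizes are non-zero and
\begin{equation}\label{eq.permanent}
U_{aj}U_{bl}+U_{al}U_{bj}\neq 0\qquad\text{for all } a,b,j,l .
\end{equation}
For every $N$, the Gaussian blur and the fractional delay
\begin{equation}\label{eq.examples}
U_{aj}=e^{-c(a-j)^2}\quad(c>0),\qquad\qquad U_{aj}=\frac{\sin 1}{N\sin\big((\pi(a-j)+1)/N\big)}
\end{equation}
are admissible Toeplitz matrices, and the second is orthogonal (Appendix~\ref{app.admissible}).

\subsection{Main results}

We consider three \emph{two-layer families}. All factors are real and invertible, and ``generic'' and ``almost every'' refer to their free entries.
\begin{enumerate}
\item[(F1)] $A=DT$, where $D$ is a mask and $T$ is a Toeplitz matrix ($3N-1$ parameters).
\item[(F2)] $A=DUE$, where $D,E$ are masks and $U$ is any fixed real admissible matrix ($2N$ parameters).
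\item[(F3)] $A=DC$, where $D$ is a mask, $C$ is circulant, and $N$ is an odd prime ($2N$ parameters).
\end{enumerate}
With $U$ as in~\eqref{eq.examples}, each of these matrices can be applied in $O(N\log N)$ operations.

\begin{theorem}\label{thm.main}
Fix one of the families (F1)--(F3) and an $M$-dimensional semi-algebraic prior $\M\subset\R^N$. A generic member $A$ of the family has the following properties.
\begin{enumerate}
\item If $N\geq 2M$, then $A$ recovers a generic vector of $\M$.
\item If $N\geq 4M$, then $A$ recovers every vector of $\M$.
\end{enumerate}
\end{theorem}

The proof in~\cite{BDES} rests on a separability property: in the Fourier basis, each entry of $P(Ax)$ depends on its own rows of $A$, and these can be varied independently. A mask has no such property, since each of its entries affects every frequency. Our substitute is Proposition~\ref{prop.mask}, which bounds the dimension of the set of masks that confuse a given pair of signals.

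To describe our rotations, let $\varphi_\kappa[n]=\omega^{\kappa n}$ for $0\leq n\leq N-1$. For $\tau\in\{0,\frac12\}$, the vectors $\varphi_\kappa$ with $\kappa\in(\tau+\Z)/N\Z$ form an orthogonal basis of $\CC^N$. The real vectors in the spaces $\Span(\varphi_\kappa,\varphi_{-\kappa})$ decompose $\R^N$ into mutually orthogonal planes, which we call \emph{$\tau$-planes}, and at most two lines. Let $\T_\tau\subset\SO(N)$ be the torus that rotates each $\tau$-plane by an arbitrary angle and fixes the lines. Its elements are all-pass filters, circulant for $\tau=0$ and skew-circulant for $\tau=\frac12$. Denote the summands for $\tau=0$ by $V_0,\ldots,V_{R-1}$, according to frequency. Our fourth family is
\begin{enumerate}
\item[(F4)] $A=G_{R-1}\cdots G_1\,C'C$, where $C\in\T_0$, $C'\in\T_{1/2}$, and $G_j\in\SO(V_{j-1}\oplus V_j)$ acts as the identity on the other summands.
\end{enumerate}
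It has at most $(N-1)+6(R-1)<4N$ parameters, and its members can also be applied in $O(N\log N)$ operations.

\begin{theorem}\label{thm.rotation}
Fix an $M$-dimensional semi-algebraic prior $\M\subset\R^N$. A generic rotation $A$ in the family (F4) has the following properties.
\begin{enumerate}
\item If $N\geq 2M+2$, then $A$ recovers a generic vector of $\M$.
\item If $N\geq 4M+2$, then $A$ recovers every vector of $\M$.
\end{enumerate}
\end{theorem}

These results imply Theorems~1.1 and~1.2 of~\cite{BDES}. Indeed, apply them to the prior $B\cdot\M$ for every $B$ in $\GL(N)$, respectively $\SO(N)$. By Fubini's theorem, there is a member $A$ of the family such that $AB$ has the required property for generic $B$, and $B\mapsto AB$ is a translation of the group.

The proofs also apply to priors with no algebraic structure.

\begin{theorem}\label{thm.general}
Let $K=R$ for the families (F1)--(F3) and $K=R-1$ for (F4). Let $\M$ be any subset of $\R^N$.
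\begin{enumerate}
\item If $\HH^K(\M)=0$, then each $x\in\M$ is recovered by almost every member of the family.
\item If $\HH^K(\M\times\M)=0$, then almost every member of the family recovers every vector of $\M$.
\end{enumerate}
\end{theorem}

Hypotheses of this kind are familiar for dense matrices. See~\cite{BGS} and its references for linear measurements, and~\cite{RT} for phaseless measurements and Minkowski dimension.

\subsection{Applications}

The following corollaries are proved in Section~\ref{sec.corollaries}. The first concerns generative models.

\begin{corollary}[Neural networks]\label{cor.network}
Let $\Phi\colon\R^M\to\R^N$ be locally Lipschitz, for example a network with arbitrary weights and locally Lipschitz activations, and let $\M=\Phi(\R^M)$. For almost every $A$ in any of the families (F1)--(F3):
\begin{enumerate}
\item if $N\geq 2M$, then $A$ recovers $\Phi(z)$ for almost every $z\in\R^M$;
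\item if $N\geq 4M$, then $A$ recovers $\Phi(z)$ for every $z\in\R^M$.
\end{enumerate}
\end{corollary}

The corresponding statement in~\cite{BDES} requires a generic fully connected last layer and semi-algebraic activations. Here it is enough to append one convolution and one entrywise scaling, both as close to the identity as desired. The analytic activations proposed for future study in~\cite[Section~6.2]{BDES} are included.

For two classical priors, the first layer is not needed.

\begin{corollary}[Sparsity]\label{cor.sparse}
Let $U$ be a real admissible matrix, and let $\M$ be the set of linear combinations of at most $M$ columns of $U$. A generic mask recovers a generic vector of $\M$ if $N\geq 2M$, and every vector of $\M$ if $N\geq 4M-2$.
\end{corollary}

These are the bounds of Edidin and Suresh~\cite[Theorem~1.1]{ES}, who require the whole basis to be generic.

\begin{corollary}[Subspaces]\label{cor.subspace}
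Let $\M\subset\R^N$ be an $M$-dimensional linear subspace in which every non-zero vector has fewer than $M$ zero entries. A generic mask recovers a generic vector of $\M$ if $N\geq 2M$, and every vector of $\M$ if $N\geq 4M-4$.
\end{corollary}

For example, one generic mask recovers all real trigonometric polynomials of degree at most $b$ on $\Z_N$ as soon as $N\geq 8b$. The condition $N\geq 4M-4$ says that $R\geq 2M-1$, which is the number of generic quadratic measurements used by Wang and Xu~\cite{WX}.

\subsection{Organization of the paper}

Section~\ref{sec.strategy} reduces all three theorems to a dimension bound for a single pair of signals. We prove this bound for the two-layer families in Section~\ref{sec.main} and for rotations in Section~\ref{sec.rotation}. Section~\ref{sec.optimal} establishes optimality, and Section~\ref{sec.future} lists open questions.

\section{Common strategy for the proofs}\label{sec.strategy}

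\subsection{The power spectrum as a system of bilinear equations}

Given $x,y\in\R^N$, put $u=x+y$ and $v=x-y$. Then $x\not\sim y$ exactly when $u$ and $v$ are both non-zero, and
\begin{equation}\label{eq.bilinear}
P(Ax)=P(Ay)\quad\Longleftrightarrow\quad \re\Big(\widehat{Au}[k]\,\overline{\widehat{Av}[k]}\Big)=0\quad\text{for } k=0,\ldots,R-1 .
\end{equation}
The $k$-th equation says that the components of $Au$ and $Av$ in $V_k$ are orthogonal. If $v=cu$ with $c\neq0$, these equations force $Au=0$. Hence, for invertible $A$, an inequivalent pair can satisfy them only if $u$ and $v$ are linearly independent.

\subsection{Reduction to a single pair of signals}

Each of our families is given by a polynomial map $\theta\mapsto A_\theta$ on a smooth semi-algebraic manifold $\Theta$. Let $p=\dim\Theta$ and
\[
\Theta(x,y)=\{\theta\in\Theta \mid P(A_\theta x)=P(A_\theta y)\}.
\]
The next lemma is a version of the incidence argument of~\cite{DG} and~\cite[Lemma~2.1]{BDES}, with Hausdorff measure in place of dimension.

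\begin{lemma}\label{lem.reduction}
Let $K\geq1$ and suppose that
\begin{equation}\label{eq.fiber}
\dim\Theta(x,y)\leq p-K\qquad\text{for all } x,y\in\R^N \text{ with } x\not\sim y .
\end{equation}
If $\E\subset\R^N\times\R^N$ and $\HH^K(\E)=0$, then for almost every $\theta$ no inequivalent pair $(x,y)\in\E$ satisfies $P(A_\theta x)=P(A_\theta y)$.
\end{lemma}

\begin{proof}
Consider the semi-algebraic set
\[
\I=\{(x,y,\theta)\in\R^N\times\R^N\times\Theta\mid x\not\sim y,\ \theta\in\Theta(x,y)\}
\]
and the projection $\pi\colon\I\to\R^{2N}$, $\pi(x,y,\theta)=(x,y)$. It suffices to show that $\HH^p(\pi^{-1}(\E))=0$, because the exceptional parameters form the image of $\pi^{-1}(\E)$ under a Lipschitz map.

By (A3), $\I$ is a finite union of smooth manifolds on each of which $\pi$ has constant rank. Fix one of them, of dimension $r+f$, where $r$ is the rank. The non-empty fibers of $\pi$ on it have dimension $f$, so $f\leq p-K$. By the constant rank theorem, it is covered by countably many charts in which $\pi$ becomes $(a,b)\mapsto(a,0)$, with $a\in\R^r$ and $b\in(0,1)^f$. We may take the coordinate changes in both source and target to be bi-Lipschitz. In such a chart, $\pi^{-1}(\E)$ has the form $\E'\times(0,1)^f$ with $\HH^K(\E')=0$.

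Given $0<\varepsilon<1$, cover $\E'$ by balls of radii $\rho_j$ with $\sum_j\rho_j^K<\varepsilon$. The product of the $j$-th ball with $(0,1)^f$ is covered by $O(\rho_j^{-f})$ sets of diameter $O(\rho_j)$. Since $\sum_j\rho_j^{p-f}\leq\sum_j\rho_j^K<\varepsilon$, we obtain $\HH^p(\E'\times(0,1)^f)=0$.
\end{proof}

Suppose that~\eqref{eq.fiber} holds with the value of $K$ given in Theorem~\ref{thm.general}. That theorem then follows by taking $\E=\{x\}\times\M$ and $\E=\M\times\M$.

Now let $\M$ be semi-algebraic of dimension $M$. If $K>2M$, the parameters that fail to recover some vector form a semi-algebraic null set, which has dimension less than $p$. If $K>M$, consider the semi-algebraic set of $(x,\theta)\in\M\times\Theta$ such that $A_\theta$ does not recover $x$. Its fiber over each $x$ is null, so by (A2) it has dimension at most $M+p-1$. By (A2) again, its fiber over a generic $\theta$ has dimension at most $M-1$.

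For an integer $t$, the inequality $R>t$ is equivalent to $N\geq 2t$, and $R-1>t$ is equivalent to $N\geq 2t+2$. Thus Theorems~\ref{thm.main} and~\ref{thm.rotation} also follow from~\eqref{eq.fiber}.

\section{Proof of Theorem~\ref{thm.main}}\label{sec.main}

By Section~\ref{sec.strategy}, we need to prove the following.

\begin{proposition}\label{prop.twolayer}
The families (F1)--(F3) satisfy~\eqref{eq.fiber} with $K=R$.
\end{proposition}

Write $A=\diag(d)B$, where $B$ is the first layer, and let $\alpha=Bu$, $\beta=Bv$. By~\eqref{eq.bilinear}, we have $P(Ax)=P(Ay)$ exactly when $d$ lies in
\[
Z(\alpha,\beta)=\Big\{d\in\R^N \;\Big|\; \re\Big(\widehat{\alpha d}[k]\,\overline{\widehat{\beta d}[k]}\Big)=0\ \text{ for } k=0,\ldots,R-1\Big\}.
\]
The expected dimension of this set is $N-R$, but it can be larger. We will bound the excess by an elementary quantity, and show that an excess of $j$ imposes at least $j$ conditions on $B$.

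Let $z(\gamma)$ be the number of zero entries of a vector $\gamma$. For $\alpha,\beta\in\R^N$, put
\[
m(\alpha,\beta)=\max_{(s,t)\in\R^2\setminus\{0\}}z(s\alpha+t\beta),\qquad
\mu(\alpha,\beta)=\max\{1,\ z(\alpha),\ z(\beta),\ m(\alpha,\beta)-1\}.
\]
Define the \emph{defect} $\delta(\alpha,\beta)$ to be $0$ if
\begin{equation}\label{eq.nondegenerate}
\alpha[a]\beta[b]+\alpha[b]\beta[a]\neq0\qquad\text{for all } a,b\in\Z_N,
\end{equation}
and to be $\mu(\alpha,\beta)$ otherwise.

\begin{proposition}\label{prop.mask}
For all $\alpha,\beta\in\R^N$, we have $\dim Z(\alpha,\beta)\leq N-R+\delta(\alpha,\beta)$.
\end{proposition}

\begin{remark}
A positive defect can be attained. Let $N$ be even, let $\alpha$ be an even function on $\Z_N$ without zeros, and let $\beta$ be a generic odd function. Then $\delta(\alpha,\beta)=2$, and $Z(\alpha,\beta)$ contains the space of even functions, whose dimension is $N/2+1=N-R+2$.
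\end{remark}

We first deduce Proposition~\ref{prop.twolayer}, and prove Proposition~\ref{prop.mask} in Sections~\ref{sec.mask} and~\ref{sec.band}.

\subsection{Proof of Proposition~\ref{prop.twolayer}}

\begin{lemma}\label{lem.cost}
Let $\Omega$ be a non-empty open semi-algebraic subset of a finite-dimensional real vector space $X$, and let $\alpha,\beta\colon X\to\R^N$ be linear maps. Assume that:
\begin{enumerate}
\item[(i)] for every $(s,t)\in\R^2\setminus\{0\}$ and $S\subset\Z_N$, the map $(s\alpha+t\beta)|_S\colon X\to\R^S$ is surjective or has no zero in $\Omega$;
\item[(ii)] none of the polynomials $\alpha[a]\beta[b]+\alpha[b]\beta[a]$ vanishes identically on $X$.
\end{enumerate}
Then the set $\{(\xi,d)\in\Omega\times\R^N\mid d\in Z(\alpha(\xi),\beta(\xi))\}$ has dimension at most $\dim X+N-R$.
\end{lemma}

\begin{proof}
Let $\Omega_j$ be the semi-algebraic set of $\xi\in\Omega$ with $\delta(\alpha(\xi),\beta(\xi))=j$. We claim that $\dim\Omega_j\leq\dim X-j$. This is trivial for $j=0$ and follows from (ii) for $j=1$.

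Let $j\geq2$. At a point of $\Omega_j$ we have $z(\alpha)\geq j$, or $z(\beta)\geq j$, or $m(\alpha,\beta)\geq j+1$. By (i), the points of $\Omega$ of the first two kinds lie in finitely many subspaces of codimension $j$. Also by (i), for each fixed $(s,t)$ on the unit circle, the points of $\Omega$ with $z(s\alpha+t\beta)\geq j+1$ lie in finitely many subspaces of codimension $j+1$. Taking the union over the circle raises the dimension by at most one. This proves the claim.

By Proposition~\ref{prop.mask} and (A2), the part of our set lying over $\Omega_j$ has dimension at most $(\dim X-j)+(N-R+j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.twolayer}]
We may assume that $u$ and $v$ are linearly independent, since otherwise $\Theta(x,y)$ is empty. Let $X$ be the linear space of all Toeplitz matrices, all matrices $UE$ with $E$ diagonal, or all circulant matrices, according to the family. Let $\Omega$ consist of its invertible elements. It suffices to verify the hypotheses of Lemma~\ref{lem.cost} for $\alpha(B)=Bu$ and $\beta(B)=Bv$. Condition (i) concerns the map $B\mapsto(Bw)|_S$, where $w=su+tv\neq0$.

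\medskip
\noindent\textbf{The family (F1).} Here $(Bw)[n]=\sum_j h_{n-j}w[j]$, with free variables $h_{1-N},\ldots,h_{N-1}$. If $j$ is the first index at which $w$ is non-zero, the variable of largest index in $(Bw)[n]$ is $h_{n-j}$. These variables are distinct for distinct $n$, so $B\mapsto Bw$ is surjective and (i) holds.

Let $j$ and $l$ be the first indices at which $u$ and $v$, respectively, are non-zero. In the lexicographic order with $h_{N-1}>\cdots>h_{1-N}$, the leading terms of $\alpha[a]\beta[b]$ and $\alpha[b]\beta[a]$ are $u[j]v[l]h_{a-j}h_{b-l}$ and $u[j]v[l]h_{b-j}h_{a-l}$. They have the same non-zero coefficient, so the two polynomials cannot sum to zero. This is (ii).

\medskip
\noindent\textbf{The family (F2).} Write $B=U\diag(h)$, so that $(Bw)[n]=\sum_{j\in J}U_{nj}w[j]h_j$, where $J$ is the support of $w$. The submatrix of $U$ with rows $S$ and columns $J$ has full rank. If $|S|\leq|J|$, the map in (i) is therefore surjective. If $|S|>|J|$, it vanishes only when $h_j=0$ for all $j\in J$, and then $B$ is singular. This proves (i).

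If $u[j]v[j]\neq0$ for some $j$, the coefficient of $h_j^2$ in the polynomial in (ii) is $2U_{aj}U_{bj}u[j]v[j]\neq0$. Otherwise, $u$ and $v$ have disjoint supports. Choose $j,l$ with $u[j]v[l]\neq0$. The coefficient of $h_jh_l$ is then $u[j]v[l](U_{aj}U_{bl}+U_{al}U_{bj})$, which is non-zero by~\eqref{eq.permanent}.

\medskip
\noindent\textbf{The family (F3).} The complexification of $X$ consists of the maps $w\mapsto U\diag(h)\hat w$, where $h\in\CC^N$ and $U_{aj}=\omega^{aj}$. Since $N$ is prime, all minors of this matrix $U$ are non-zero by Chebotarev's theorem (see~\cite{Tao}). Since $N$ is odd, two $N$-th roots of unity never sum to zero, so~\eqref{eq.permanent} holds as well. The argument for (F2) now applies over $\CC$, with $\hat u,\hat v,\hat w$ in place of $u,v,w$. Complexification does not affect the surjectivity of a linear map or the identical vanishing of a polynomial, so (i) and (ii) follow.
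\end{proof}

\subsection{Proof of Proposition~\ref{prop.mask}}\label{sec.mask}

Fix $\alpha,\beta\in\R^N$, and abbreviate $Z=Z(\alpha,\beta)$ and $\mu=\mu(\alpha,\beta)$.

Suppose first that~\eqref{eq.nondegenerate} holds. Taking the inverse Fourier transform of the equations of $Z$, we see that $Z$ lies in the complex cone cut out by the quadrics
\[
F_l(d)=\sum_{n\in\Z_N}\big(\alpha[n]\beta[n+l]+\alpha[n+l]\beta[n]\big)\,d[n]\,d[n+l],\qquad l=0,\ldots,R-1 .
\]
Let $d\in\CC^N$ be non-zero and supported in $\{0,\ldots,R-1\}$, and let $a\leq b$ be the extreme points of its support. The only non-zero term of $F_{b-a}(d)$ is the one with $n=a$, except when $b-a=N/2$, in which case $n=b$ contributes an equal term. Hence $F_{b-a}(d)\neq0$. The cone thus meets an $R$-dimensional subspace only at the origin, and (A4) gives $\dim Z\leq N-R$.

It remains to prove that, in all cases,
\begin{equation}\label{eq.mubound}
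\dim Z\leq N-R+\mu .
\end{equation}
The idea is to replace the quadratic equations of $Z$ by equations that are linear in $d$ and involve an auxiliary filter $q$. This is related to the Rosenblatt--Seymour factorization of homometric pairs~\cite{RS}. When $q$ has short support, the linear system is banded and its kernel is small. The dimension theorem for cones will turn this into information about all $q$.

For $\sigma\in\{0,1\}$ and $q\in\CC^N$, put $q_\pm[n]=\frac12(q[n]\pm q[\sigma-n])$, and define $L^\sigma_q\colon\CC^N\to\CC^N$ by
\[
L^\sigma_q\,d=q_-*(\alpha d)+q_+*(\beta d).
\]
This matrix depends linearly on $q$, and is real when $q$ is real.

\begin{lemma}\label{lem.band}
For $\sigma\in\{0,1\}$ and $1\leq t\leq N-1$, there is a $t$-dimensional subspace $Q_t\subset\CC^N$ such that $\dim\ker L^\sigma_q\leq t-1+\mu$ for every non-zero $q\in Q_t$.
\end{lemma}

We postpone the proof to Section~\ref{sec.band}, and derive~\eqref{eq.mubound} by computing in two ways the dimension of
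\[
\I^\sigma=\{(q,d)\in\R^N\times\R^N\mid L^\sigma_q\,d=0\}.
\]

\medskip
\noindent\textbf{Projection to $q$.} For $0\leq j\leq N$, the set $Y_j=\{q\in\CC^N\mid\dim\ker L^\sigma_q\geq j\}$ is an algebraic cone. If $j>\mu$, then $1\leq j-\mu\leq N-1$, and Lemma~\ref{lem.band} shows that $Y_j\cap Q_{j-\mu}=\{0\}$. By (A4),
\[
\dim(Y_j\cap\R^N)\leq N-j+\mu .
\]
This inequality is trivial when $j\leq\mu$. Partitioning the real filters $q$ according to the dimension of the kernel, we obtain from (A2) that
\begin{equation}\label{eq.incidence}
\dim\I^\sigma\leq\max_j\big(\dim(Y_j\cap\R^N)+j\big)\leq N+\mu .
\end{equation}

\medskip
\noindent\textbf{Projection to $d$.} For $d\in Z$, write $f=\alpha d$ and $g=\beta d$. The Fourier coefficients at frequency $0$ are real, so $\hat f[0]\hat g[0]=0$. Similarly, $\hat f[N/2]\hat g[N/2]=0$ if $N$ is even. Both $Z$ and $\mu$ are symmetric in $\alpha$ and $\beta$. It therefore suffices to bound the dimension of the part of $Z$ where $\hat g[0]=0$. If $N$ is odd, call this part $Z^0$ and use only $\sigma=0$. If $N$ is even, cover it by
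\[
Z^0=\{d\in Z\mid \hat g[0]=\hat g[N/2]=0\},\qquad Z^1=\{d\in Z\mid \hat g[0]=\hat f[N/2]=0\}.
\]

We claim that, for $d\in Z^\sigma$, the real solutions $q$ of $L_q^\sigma d=0$ form a space of dimension at least $R$. For real $q$ and $0\leq k\leq R-1$, write
\[
\hat q[k]=\omega^{-\sigma k/2}(\xi_k+i\eta_k),\qquad \xi_k,\eta_k\in\R .
\]
The Fourier transform of $n\mapsto q[\sigma-n]$ is $\omega^{-\sigma k}\,\overline{\hat q[k]}$. Hence $\widehat{q_+}[k]=\omega^{-\sigma k/2}\xi_k$ and $\widehat{q_-}[k]=i\omega^{-\sigma k/2}\eta_k$, and the equation $L^\sigma_qd=0$ splits into the $R$ uncoupled equations
\begin{equation}\label{eq.split}
i\eta_k\hat f[k]+\xi_k\hat g[k]=0,\qquad k=0,\ldots,R-1 .
\end{equation}
The only restriction on the unknowns is that $\hat q[0]$ and, for even $N$, $\hat q[N/2]$ be real. Each equation has a non-zero solution compatible with this restriction:
\begin{itemize}
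\item For $0<k<N/2$, both $\xi_k$ and $\eta_k$ are free. The condition $\re(\hat f[k]\overline{\hat g[k]})=0$ says that $i\hat f[k]$ and $\hat g[k]$ are linearly dependent over $\R$.
\item For $k=0$, and for $k=N/2$ with $\sigma=0$, the restriction is $\eta_k=0$. Since $\hat g[k]=0$, every $\xi_k$ solves~\eqref{eq.split}.
\item For $k=N/2$ with $\sigma=1$, the restriction is $\xi_k=0$. Since $\hat f[k]=0$, every $\eta_k$ solves~\eqref{eq.split}.
\end{itemize}
This proves the claim. By (A2), $\dim Z^\sigma+R\leq\dim\I^\sigma$. Together with~\eqref{eq.incidence}, this yields~\eqref{eq.mubound}. \qed

\subsection{Proof of Lemma~\ref{lem.band}}\label{sec.band}

For $1\leq w\leq N$ with $w\not\equiv\sigma\pmod 2$, write $w=2b+1-\sigma$ and consider the window
\[
J_w=\{\sigma-b,\ldots,b\}\subset\Z_N .
\]
It consists of $w$ consecutive residues and is invariant under $n\mapsto\sigma-n$. The windows are nested, and removing the two endpoints of $J_w$ gives $J_{w-2}$. We say that $q\neq0$ has \emph{width} $w$ if $J_w$ is the smallest window containing its support.

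Let $q$ have width $w$. Then $q_+$ and $q_-$ are supported in $J_w$. Moreover, $q_+[b]+q_-[b]=q[b]$ and $q_+[b]-q_-[b]=q[\sigma-b]$, so $(q_-[b],q_+[b])\neq(0,0)$. Put
\[
\gamma=q_-[b]\,\alpha+q_+[b]\,\beta\in\CC^N .
\]
The real part or the imaginary part of $\gamma$ is a combination of $\alpha$ and $\beta$ with real coefficients that are not both zero. Therefore
\begin{equation}\label{eq.gamma}
z(\gamma)\leq m(\alpha,\beta)\leq\mu+1 .
\end{equation}

If $w=1$, then $q_-=0$ and $L^\sigma_q$ is a non-zero multiple of $\diag(\beta)$. Its kernel has dimension $z(\beta)\leq\mu$.

If $w\geq2$, then for every $n\in\Z_N$,
\[
(L^\sigma_qd)[n+b]=\gamma[n]\,d[n]+\big(\text{a linear combination of } d[n+1],\ldots,d[n+w-1]\big).
\]
Suppose that $d\in\ker L^\sigma_q$ vanishes on a block of $w-1$ consecutive residues and at all zeros of $\gamma$. Let $n$ be the residue just before the block. If $\gamma[n]=0$, then $d[n]=0$ by assumption, and otherwise $d[n]=0$ by the displayed formula. Continuing backwards around the cycle gives $d=0$. Thus an element of the kernel is determined by its entries on the block and at the zeros of $\gamma$. If $\gamma$ has a zero, we choose the block to contain it. It follows that
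\begin{equation}\label{eq.kernel}
\dim\ker L^\sigma_q\leq w-2+\max\{1,z(\gamma)\}.
\end{equation}
In view of~\eqref{eq.gamma}, we have shown for every width $w\geq 1$ that
\begin{equation}\label{eq.kernel2}
\dim\ker L^\sigma_q\leq w-1+\mu .
\end{equation}

We now define $Q_t$. If $t\not\equiv\sigma\pmod 2$, let $Q_t$ consist of the vectors supported in $J_t$. Its non-zero elements have width at most $t$, and~\eqref{eq.kernel2} applies.

If $t\equiv\sigma\pmod2$, let $Q_t$ consist of the vectors supported in $J_{t+1}=\{\sigma-b,\ldots,b\}$ that satisfy $q[b]=q[\sigma-b]$. The endpoints are distinct residues, so $\dim Q_t=t$. For elements of width less than $t+1$ we again use~\eqref{eq.kernel2}. An element of width $t+1$ has $q_-[b]=0$, so $z(\gamma)=z(\beta)\leq\mu$. Then~\eqref{eq.kernel} gives $\dim\ker L^\sigma_q\leq t-1+\mu$. \qed

\subsection{Implications for specific priors: Proofs of the corollaries}\label{sec.corollaries}

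\begin{proof}[Proof of Corollary~\ref{cor.network}]
The sets $\M$ and $\M\times\M$ are locally Lipschitz images of $\R^M$ and $\R^{2M}$. Hence $\HH^R(\M)=0$ if $N\geq2M$, and $\HH^R(\M\times\M)=0$ if $N\geq4M$. The second statement follows from Theorem~\ref{thm.general}(2).

The set of $(z,\theta)$ such that $A_\theta$ does not recover $\Phi(z)$ is the projection of a locally closed subset of $\R^M\times\R^M\times\Theta$. It is therefore $\sigma$-compact, and in particular measurable. The first statement now follows from Theorem~\ref{thm.general}(1) and Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.sparse}]
Let $\Sigma$ be the set of $M$-sparse vectors, so that $\M=U\cdot\Sigma$. If $N\geq 2M$, a generic matrix $DUE$ recovers a generic vector of the prior $\Sigma$ by Theorem~\ref{thm.main}. If $N\geq4M-2$, then $R>2M-1$, and we apply Lemma~\ref{lem.reduction} to the $(2M-1)$-dimensional set
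\[
\E=\{(x,y)\in\Sigma\times\Sigma\mid\|x\|^2+\|y\|^2=1\}.
\]
By homogeneity, a generic matrix $DUE$ then recovers every vector of $\Sigma$.

Finally, $UE\cdot\Sigma=\M$ for every invertible mask $E$. So $DUE$ has either property for $\Sigma$ exactly when $D$ has it for $\M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.subspace}]
Only pairs for which $x+y$ and $x-y$ are linearly independent matter, so we may assume $M\geq2$. We apply Lemma~\ref{lem.cost} with $X=\M\times\M$, with $\alpha,\beta$ the two projections, and with $\Omega$ the set of linearly independent pairs. By hypothesis, the restriction $\M\to\R^S$ is bijective when $|S|=M$. It is therefore surjective for smaller $S$ and injective for larger $S$, which gives (i). No coordinate vanishes identically on $\M$, so some $\gamma\in\M$ has no zero entries. Evaluating at $(\gamma,\gamma)\in X$ gives (ii).

By the lemma and (A2), for generic $d$ the set
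\[
W_d=\{(\alpha,\beta)\in\Omega\mid d\in Z(\alpha,\beta)\}
\]
has dimension at most $2M-R$. The vectors not recovered by $\diag(d)$ are the vectors $(\alpha+\beta)/2$ with $(\alpha,\beta)\in W_d$. If $N\geq2M$, they form a set of dimension less than $M$. Moreover, $W_d$ is invariant under separate rescalings of $\alpha$ and $\beta$, so it is empty or has dimension at least two. It is therefore empty when $2M-R\leq1$, that is, when $N\geq4M-4$.
\end{proof}

\section{Proof of Theorem~\ref{thm.rotation}}\label{sec.rotation}

By Section~\ref{sec.strategy}, the following proposition proves Theorem~\ref{thm.rotation} and completes the proof of Theorem~\ref{thm.general}.

\begin{proposition}\label{prop.rotation}
The family (F4) satisfies~\eqref{eq.fiber} with $K=R-1$.
\end{proposition}

Once more, we balance a defect of the last factors against conditions on the first ones. For $\alpha,\beta\in\R^N$, let $\ell(\alpha,\beta)$ be the number of indices $j\in\{1,\ldots,R-1\}$ such that $\alpha$ or $\beta$ has zero component in $V_j$. Write $G=G_{R-1}\cdots G_1$.

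\begin{lemma}\label{lem.ladder}
The set of $(G_1,\ldots,G_{R-1})$ for which $G\alpha$ and $G\beta$ have orthogonal components in every $V_k$ has codimension at least $R-1-\ell(\alpha,\beta)$.
\end{lemma}

\begin{lemma}\label{lem.filters}
Let $w\in\R^N$ be non-zero and let $1\leq\ell\leq R-1$. The set of $(C,C')\in\T_0\times\T_{1/2}$ for which $\widehat{C'Cw}$ has at least $\ell$ zeros in $\Z_N$ has codimension at least $\ell$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop.rotation}]
Let $\alpha=C'Cu$ and $\beta=C'Cv$, and suppose that $\ell(\alpha,\beta)=\ell\geq1$. At most one of $V_1,\ldots,V_{R-1}$ is a line. So there are at least $2\ell-1$ frequencies in $\Z_N$ at which $\hat\alpha$ or $\hat\beta$ vanishes, and one of $\hat\alpha,\hat\beta$ has at least $\ell$ zeros. By Lemma~\ref{lem.filters}, the set of $(C,C')$ with $\ell(\alpha,\beta)=\ell$ has codimension at least $\ell$. This is also true for $\ell=0$.

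By~\eqref{eq.bilinear} and Lemma~\ref{lem.ladder}, the fibers of $\Theta(x,y)$ over this set have codimension at least $R-1-\ell$. The proposition follows from (A2).
\end{proof}

\subsection{Proof of Lemma~\ref{lem.ladder}}

As in the treatment of $\SO(N)$ in~\cite{BDES}, we impose the equations one at a time. The factors after $G_j$ do not change components in $V_{j-1}$. Hence the equation for $V_{j-1}$ involves only $G_1,\ldots,G_j$.

Suppose that both $\alpha$ and $\beta$ have non-zero components in $V_j$, and fix arbitrary $G_1,\ldots,G_{j-1}$. These factors do not change components in $V_j$. So the components $\alpha',\beta'$ of $G_{j-1}\cdots G_1\alpha$ and $G_{j-1}\cdots G_1\beta$ in $W=V_{j-1}\oplus V_j$ are non-zero, and so is the symmetric matrix $H=\alpha'\beta'^T+\beta'\alpha'^T$. The equation for $V_{j-1}$ reads
\[
\trace\big(G_j^T\Pi\, G_j\,H\big)=0,
\]
where $\Pi$ is the orthogonal projection of $W$ onto $V_{j-1}$.

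As $G_j$ varies, $G_j^T\Pi G_j$ runs through all orthogonal projections of rank $r=\dim V_{j-1}$, and $0<r<\dim W$. If the equation held identically, any $r$ eigenvalues of $H$ would sum to zero. All eigenvalues would then be equal, and hence zero, a contradiction. Since $\SO(W)$ is a connected analytic manifold, the solutions $G_j$ have codimension at least one.

There are $R-1-\ell(\alpha,\beta)$ such indices $j$, and repeated use of (A2) proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem.filters}}

We first consider a single torus. The use of non-vanishing minors to exclude solutions at infinity is in the spirit of Haagerup's work on cyclic $p$-roots~\cite{Haagerup}.

\begin{lemma}\label{lem.torus}
Let $\{\tau,\tau'\}=\{0,\frac12\}$. Let $w\in\R^N$ be non-zero, with non-zero components in exactly $s$ of the $\tau$-planes, and let $S\subset(\tau'+\Z)/N\Z$. Then the set
\[
\{C\in\T_\tau\mid\langle Cw,\varphi_\lambda\rangle=0\text{ for all }\lambda\in S\}
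\]
has codimension at least $\min\{|S|,s\}$, and is empty if $|S|\geq2s+2$.
\end{lemma}

\begin{proof}
For $\kappa\in\tau+\Z$ and $\lambda\in\tau'+\Z$, summing a geometric series gives
\[
\langle\varphi_\kappa,\varphi_\lambda\rangle=\frac{2\omega^\lambda}{\omega^\lambda-\omega^\kappa}.
\]
Up to non-zero factors depending only on $\lambda$, this is a Cauchy matrix with distinct nodes, so all its minors are non-zero. Consequently,
\begin{quote}
$(*)$\quad a non-zero combination of at most $t$ of the $\varphi_\kappa$ cannot be orthogonal to $t$ of the $\varphi_\lambda$.
\end{quote}
The vector $Cw$ is a non-zero combination of at most $2s+2$ of the $\varphi_\kappa$, which proves the last assertion.

Let $t=\min\{|S|,s\}$; we may assume $t\geq1$. Keep $t$ of the equations, choose $t$ of the $s$ planes, and fix the angles of $C$ in all other planes. It suffices to show that finitely many possibilities remain for $C$. Let $a_j,b_j$ be the coefficients in $Cw$ of the two basis vectors belonging to the $j$-th chosen plane. They determine the $j$-th angle, and $a_jb_j=|a_j|^2$ does not depend on that angle. Thus $(a,b)\in\CC^{2t}$ satisfies $t$ equations $a_jb_j=c_j$ and $t$ affine-linear equations.

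A solution at infinity of the homogenized system would be a non-zero vector $(a,b)$ that satisfies $a_jb_j=0$ for all $j$, together with the linear parts of the affine equations. It would have at most $t$ non-zero entries, contradicting $(*)$. A projective algebraic set that misses a hyperplane is finite, so there are finitely many solutions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.filters}]
There are exactly $\lfloor N/2\rfloor=R-1$ planes for $\tau=\frac12$. Let $X_j$ be the set of $C\in\T_0$ such that $Cw$ has zero component in exactly $j$ of them. We claim that $X_j$ has codimension at least $j$.

Let $s$ be the number of $0$-planes in which $w$ has a non-zero component. For $C\in X_j$, the vector $Cw$ is orthogonal to $2j$ of the $\varphi_\lambda$ with $\lambda\in\frac12+\Z$. If $X_j$ is non-empty, Lemma~\ref{lem.torus} gives $2j<2s+2$, so $j\leq s$. The same lemma then shows that $X_j$ has codimension at least $\min\{2j,s\}\geq j$.

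For $C\in X_j$, apply Lemma~\ref{lem.torus} to the vector $Cw$ with $\tau=\frac12$. The matrices $C'$ for which $\widehat{C'Cw}$ has at least $\ell$ zeros have codimension at least $\min\{\ell,R-1-j\}$. The total codimension is therefore at least
\[
j+\min\{\ell,R-1-j\}\geq\ell . \qedhere
\]
\end{proof}

\section{Optimality of Theorem~\ref{thm.main}}\label{sec.optimal}

The following elementary examples show that neither layer can be dropped, that the number of parameters has the right order, and that the dimension bounds are sharp for every family.

\begin{proposition}\label{prop.optimal}
Let $N\geq3$.
\begin{enumerate}
\item There is a one-dimensional semi-algebraic prior in which no invertible mask recovers any non-zero vector. There is a two-dimensional semi-algebraic prior in which no Toeplitz matrix, and in particular no circulant matrix, recovers every vector.
\item For every semi-algebraic set $\A\subset\GL(N)$, there is a semi-algebraic prior of dimension at most $\dim\A$ in which no element of $\A$ recovers every vector. Hence a semi-algebraic family that satisfies Theorem~\ref{thm.main}(2) for all priors has more than $N/4$ parameters.
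\item Let $A_0\in\GL(N)$ and $M\leq N$. If $N<4M$, there is an $M$-dimensional semi-algebraic prior in which no matrix near $A_0$ recovers every vector. If $N<2M$, there is one in which no matrix near $A_0$ recovers a generic vector.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For masks, take $\M=\R e_0\cup\R e_1$. The vectors $ce_0$ and $c\,(d[0]/d[1])\,e_1$ have the same power spectrum after multiplication by $\diag(d)$.

For Toeplitz matrices $T=(h_{n-j})$, take $\M=\Span(e_0,e_1)\cup\Span(e_1,e_2)$. Choose $(a,b)\neq(0,0)$ with
\[
a(h_{-1}-h_{N-1})+b(h_{-2}-h_{N-2})=0 .
\]
Then $T(ae_1+be_2)$ is a cyclic shift of $T(ae_0+be_1)$, although $ae_1+be_2\not\sim ae_0+be_1$.

(2) Take $\M=\{A^{-1}e_0\mid A\in\A\}\cup\{A^{-1}e_1\mid A\in\A\}$, and note that $P(e_0)=P(e_1)$.

(3) Let $x_0=A_0^{-1}e_0$ and $y_0=A_0^{-1}e_1$. No Fourier coefficient of $e_0$ or $e_1$ vanishes, so $P\circ A_0\colon\R^N\to\R^R$ is a submersion at $x_0$ and at $y_0$. Let $\M=\M_1\cup\M_2$, where $\M_1$ and $\M_2$ are flat $M$-dimensional open discs centered at $x_0$ and $y_0$. Take them so small that no point of one is equivalent to a point of the other.

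If $N<4M$, then $R\leq2M$. We can choose the directions of the discs so that $(x,y)\mapsto P(A_0x)-P(A_0y)$ is a submersion on $\M_1\times\M_2$ at its zero $(x_0,y_0)$. By the implicit function theorem, a zero persists for every $A$ near $A_0$.

If $N<2M$, then $R\leq M$, and we can choose $\M_2$ so that $P\circ A_0$ restricted to $\M_2$ is a submersion at $y_0$. Then for every $(A,x)$ near $(A_0,x_0)$, there is $y\in\M_2$ with $P(Ay)=P(Ax)$. So recovery fails on a non-empty open subset of $\M_1$.
\end{proof}

\section{Future work}\label{sec.future}

\subsection{Other structured families}

The families (F1), (F2) and (F4) work for every $N$, but our proof for (F3) uses Chebotarev's theorem. We do not know whether Theorem~\ref{thm.main} holds for circulant matrices of composite size. It would also be useful to characterize the priors for which a single mask suffices. Corollaries~\ref{cor.sparse} and~\ref{cor.subspace} give examples, and the experiments of~\cite{singleshot} suggest that there are many more.

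\subsection{Optical models and stability}

Our results concern uniqueness for real one-dimensional signals and real masks. They do not cover the model of~\cite{HTUD}, in which the signals are complex images and the masks have entries of modulus one. In two dimensions, the banded recurrence of Lemma~\ref{lem.band} would need a replacement. We have also not addressed algorithms or noise, and it is natural to ask which of the stability results of~\cite{stability} hold for two-layer families.

\appendix

\section{Background on dimension}\label{app.algebraic}

A subset of $\R^n$ is semi-algebraic if it is a finite Boolean combination of sets defined by polynomial equations and inequalities. A map is semi-algebraic if its graph is. We use the following standard facts.

\begin{enumerate}
\item[(A1)] The image of a semi-algebraic set under a semi-algebraic map is semi-algebraic, and its dimension is no larger. Every semi-algebraic set $X$ is a finite disjoint union of connected semi-algebraic analytic manifolds, and $\dim X$ is the largest of their dimensions~\cite[Chapter~2]{BCR}. In particular, $\HH^K(X)=0$ if and only if $K>\dim X$.

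\item[(A2)] Let $\pi\colon X\to Y$ be semi-algebraic. The set $Y_j$ of points whose fiber has dimension $j$ is semi-algebraic, and $\dim\pi^{-1}(Y_j)=\dim Y_j+j$~\cite[Chapter~4, \S1]{vdD}. Thus $\dim X=\max_j(\dim Y_j+j)$, and the fiber over a generic point of $Y$ has dimension at most $\dim X-\dim Y$.

\item[(A3)] Given a polynomial map $\pi$ on $X$, the manifolds in (A1) can be chosen so that $\pi$ has constant rank on each. Indeed, on each connected analytic piece, the locus where the rank is not maximal is closed, semi-algebraic and of smaller dimension. The statement follows by induction on the dimension.

\item[(A4)] If an algebraic cone $Y\subset\CC^n$ meets a $t$-dimensional linear subspace only at the origin, then $\dim_\CC Y\leq n-t$~\cite[Proposition~I.7.1]{Hartshorne}. Moreover, the semi-algebraic set $Y\cap\R^n$ has dimension at most $\dim_\CC Y$, because its dimension is the Krull dimension of its ring of polynomial functions~\cite[Section~2.8]{BCR}.
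\end{enumerate}

\section{Explicit admissible matrices}\label{app.admissible}

\begin{proposition}
Both matrices in~\eqref{eq.examples} are admissible, and the second is orthogonal.
\end{proposition}

\begin{proof}
Admissibility is unchanged when rows and columns are multiplied by non-zero scalars. After such a scaling, the Gaussian blur becomes $(e^{2caj})$. Its entries are positive, so~\eqref{eq.permanent} holds. Its minors are non-zero because, by Descartes' rule of signs, a non-zero real polynomial with at most $t$ terms has fewer than $t$ positive roots.

For the fractional delay, put $\lambda=e^{2i/N}$ and consider
\[
W_{aj}=\frac1N\sum_{n=0}^{N-1}\lambda^n\omega^{n(a-j)}=\frac{e^{2i}-1}{N}\cdot\frac{\omega^j}{\lambda\omega^a-\omega^j}.
\]
This circulant matrix has eigenvalues $\lambda^n$, so it is unitary. Since $U_{aj}=e^{i/N-i}\,\omega^{(a-j)/2}\,W_{aj}$, the real matrix $U$ is obtained from $W$ by unimodular scalings of rows and columns. Hence it is orthogonal.

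After further scaling, $W$ becomes the Cauchy matrix $\big((\lambda\omega^a-\omega^j)^{-1}\big)$, whose minors are non-zero. For this matrix, the left-hand side of~\eqref{eq.permanent} has numerator
\[
(\lambda\omega^a-\omega^l)(\lambda\omega^b-\omega^j)+(\lambda\omega^a-\omega^j)(\lambda\omega^b-\omega^l).
\]
This is a quadratic polynomial in $\lambda$ with algebraic coefficients and leading coefficient $2\omega^{a+b}$. It does not vanish, because $\lambda$ is transcendental by Lindemann's theorem.
\end{proof}

\end{document}
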